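# Learning Sparse Interactions Between Dense Gaussian Networks at Any Interaction Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $p$-variate Gaussian vector is divided into blocks. Its precision matrix may be dense inside each block, but only $s$ edges join different blocks. We study estimation of these interactions from $n\ll p$ samples. The best known Frobenius error is of order $s\sqrt{\ln p/n}$ for $n\gg s^8\ln p$, and the optimal rate has been open. For a well-conditioned covariance, we give a convex estimator that attains the minimax rate $\sqrt{s\ln p/n}$ once $n\gtrsim s\ln p$. We then allow arbitrarily strong interactions, so that the covariance may be arbitrarily close to singular. On the scale of partial correlations, and for $s\le p^{1/3}$, the minimax rate becomes $\sqrt s\,\min\{1,\sqrt{\ln p/n}+s\ln p/n\}$. A polynomial-time algorithm attains $\sqrt{s\ln p/n}$ for $n\gtrsim s^2\ln p$. Its entrywise guarantee needs no knowledge of the blocks and holds for any two nodes with a small vertex separator. As an application, sparse inverse optimal transport between Gaussians has a sample complexity that does not grow as the entropic regularization vanishes.

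## I. Introduction

Let $x\sim N(0,\Sigma)$ take values in $\mathbb R^p$, with $\Sigma\succ0$ and precision matrix $\Omega=\Sigma^{-1}$. The graph of $x$ has node set $V=[p]$ and an edge $\{i,j\}$ whenever $\Omega_{ij}\ne0$. A missing edge expresses conditional independence [1]. Most high-dimensional estimators of $\Omega$ require every node to have few neighbors [2], [3].

Often only a part of the graph is sparse. Suppose $V$ is partitioned into blocks $V_1,\dots,V_L$, such as brain recordings from different subjects or genes in different pathways. Dependence inside a block is a complicated nuisance, while direct interactions between blocks are few. Ma, Lu and Liu [4] call this setting inter-subject analysis. The two-block model also arises in inverse optimal transport, where one learns a sparse cost from matched pairs with unknown marginals [5]. There the interactions are inversely proportional to the entropic regularization, so they are typically very strong.

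Let $W$ be $\Omega$ with all within-block entries set to zero. An edge between different blocks is a *cross edge*, and its endpoints are *boundary nodes*. Let $s$ be the number of cross edges. Our objective is to estimate $W$ and its support, with no sparsity assumed inside the blocks.

### A. Related Work

The estimator of [6] requires one of two diagonal blocks of $\Omega$ to be sparse. The theory in [7] requires a bounded density ratio, which excludes Gaussians. The closest work is [4]. For two blocks it estimates $\Theta=\Omega-\mathrm{diag}(\Sigma_{V_1V_1},\Sigma_{V_2V_2})^{-1}$, which contains $W$ and can have order $s^2$ nonzero entries. Its Theorem 4.1 assumes bounded variances, a bounded entrywise $\ell_1$ norm of $\Theta$, and a lower bound on the spectrum of $\Sigma$. In the worst case it gives Frobenius error $O(s\sqrt{\ln p/n})$ for $n\gg s^8\ln p$. The authors observe that this rate appears suboptimal, and that the methods attaining $\sqrt{s\ln p/n}$ for a block of size one do not extend to two large blocks.

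For sparse inverse optimal transport with cost parameter $A$ and regularization $\varepsilon$, [5, Theorem 5] proves support recovery for compactly supported marginals. It assumes irrepresentability, and its sample size contains a factor $\exp(C\|A\|_1/\varepsilon)$. For Gaussian marginals, [5] analyzes the irrepresentability condition. Further stability results appear in [8], [9].

Quadratic D-trace losses were introduced in [10]. They were used for the difference of two precision matrices in [11], [12], through a linear equation exploited in [13]. Tugnait [14] analyzes such a loss by restricted strong convexity [15] and obtains error $O(s^{3/2}\sqrt{\ln p/n})$. The rate $\sqrt{s\ln p/n}$ is obtained in [16] for differences of bounded Frobenius norm. Our proof of Theorem 1 follows the scheme of [14], [15], with sharper gradient and curvature bounds.

Without a bound on the condition number, bounded-degree graphs can be learned by exhaustive search [17]. Polynomial-time methods exist for attractive and walk-summable models [18]. Our screening step is related to the rescaling procedure of [19], which repeatedly reduces the penalty on variables that take part in near-dependencies. It uses the semidefinite relaxation of [20].

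For a well-conditioned model of maximum degree $d$, one entry of $\Omega$ can be estimated at rate $n^{-1/2}+d\ln p/n$ [3]. In regression, sparsity of only one of the two relevant rows can suffice [21]. Separators replace degrees in [22], [23], at the price of a search over all small conditioning sets. Our entrywise estimator is a one-step correction of the kind used in [24]. Its analysis leaves out one covariate at a time, as in [25], but must handle dense regression vectors.

### B. Our Contributions

We close the gap identified in [4]. Under weaker assumptions, Theorem 1 improves the error to $\sqrt{s\ln p/n}$ and the sample size to $s\ln p$.

Our main result, Theorem 2, removes the lower bound on the spectrum of $\Sigma$. It gives a polynomial-time estimator whose guarantees are uniform in the strength of the interactions. It also shows that the degree in the rate of [3] can be replaced by the vertex connectivity of the two nodes. The separator is never searched for.

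Theorem 3 gives matching lower bounds. Strong interactions raise the sample size needed for the rate $\sqrt{s\ln p/n}$ from order $s\ln p$ to order $s^2\ln p$, for every estimator. None of our results uses irrepresentability.

### C. Outline and Notation

Sections II and III define the estimators. Section IV states the theorems, and Section V gives two applications. All three theorems are proved in the appendices.

For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. For $S\succeq0$, put $\|v\|_S^2=v^\top Sv$. For disjoint sets $R,T$, the Schur complement $S_{R|T}$ satisfies
$$v^\top S_{R|T}\,v=\min_{u\in\mathbb R^T}\|(v,u)\|_S^2,\tag{1}$$
where vectors are padded with zeros as needed.

We observe $3n$ independent copies of $x$, split into three subsamples of size $n$. Their sample covariances are $\hat\Sigma^{(1)},\hat\Sigma^{(2)},\hat\Sigma^{(3)}$. Throughout,
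$$\eta=\sqrt{\ln p/n}.$$
The symbols $c,C,C_1,C_2,\dots$ denote positive constants that depend only on a parameter $\kappa\ge1$ introduced in Section IV. Unnumbered constants may change from line to line.

Strong interactions make $\Omega$ large, so we measure errors on the scale of partial correlations:
$$d_\infty(\hat W)=\max_{i,j}\frac{|\hat W_{ij}-W_{ij}|}{\sqrt{\Omega_{ii}\Omega_{jj}}},\qquad d_F(\hat W)^2=\sum_{i,j}\frac{(\hat W_{ij}-W_{ij})^2}{\Omega_{ii}\Omega_{jj}}.\tag{2}$$
If the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, these are equivalent to the unnormalized errors.

Finally, for $i\ne j$, the *connectivity* $k_{ij}$ is the least size of a subset of $V\setminus\{i,j\}$ that meets every path from $i$ to $j$ other than the direct edge.

## II. Penalized D-Trace Loss for Commutators

Let $\Pi_\ell$ be the coordinate projection onto $V_\ell$, and let $s_\ell$ be the number of edges leaving $V_\ell$. Define
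$$\Delta_\ell=\Omega\Pi_\ell-\Pi_\ell\Omega.$$
Its entries are $[\Delta_\ell]_{ij}=\Omega_{ij}(\mathbb 1\{j\in V_\ell\}-\mathbb 1\{i\in V_\ell\})$. All within-block entries cancel, and exactly $2s_\ell$ nonzero entries remain. Moreover,
$$\Sigma\Delta_\ell\Sigma=\Pi_\ell\Sigma-\Sigma\Pi_\ell.\tag{3}$$
This equation is linear in $\Delta_\ell$ and involves no inverse of $\Sigma$. We therefore let $\hat\Delta_\ell$ minimize the convex function
$$\tfrac12\mathrm{tr}\big(\hat\Sigma^{(1)}\Delta\hat\Sigma^{(2)}\Delta^\top\big)-\big\langle\Delta,\ \Pi_\ell\hat\Sigma^{(1)}-\hat\Sigma^{(1)}\Pi_\ell\big\rangle+C_1\eta\|\Delta\|_1\tag{4}$$
over $\Delta\in\mathbb R^{p\times p}$. Set $\hat W^{\rm D}_{ij}=[\hat\Delta_\ell]_{ij}$ for $j\in V_\ell$ and $i\notin V_\ell$, and set the within-block entries to zero.

## III. Algorithms for Strong Interactions

The curvature of (4) degenerates as $\Sigma$ approaches singularity. To handle this case, we first find a small set of variables whose conditioning removes all near-dependencies. We then estimate one entry at a time.

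### A. Screening

Let $k\ge1$ be an upper bound on the number of boundary nodes. For $U\subset V$, consider two sets of matrices indexed by $U^c$:
$$\mathcal M_{\rm sdp}=\{M\succeq0:\ \mathrm{tr}\,M=1,\ \|M\|_1\le k\},$$
$$\mathcal M_{\rm exh}=\{vv^\top:\ \|v\|_2=1,\ |\mathrm{supp}\,v|\le k\}\subset\mathcal M_{\rm sdp}.$$
They define the *semidefinite* and *exhaustive* versions of the following procedure.

**Algorithm 1 (screening).** Start with $U=\emptyset$ and counters $w_l=0$ for $l\in V$. Repeat at most $4k$ times, stopping if $U=V$:

1. Find a feasible $M$ that minimizes $\langle\hat\Sigma^{(1)}_{U^c|U},M\rangle$ to within $1/(8\kappa)$.
2. If its value exceeds $1/(4\kappa)$, stop.
3. Add $M_{ll}$ to $w_l$ for each $l\in U^c$, and set $U=\{l:w_l\ge1\}$.

Output $U$.

A direction of small variance must put at least half of its squared norm on boundary nodes. The counters turn this fact into a bound on the number of rounds that does not depend on the smallest eigenvalue of $\Sigma$.

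### B. Entrywise Estimation

**Algorithm 2.** For each pair $i\ne j$, put $T=U\cup\{i,j\}$ and $R=V\setminus T$.

1. For $a\in\{i,j\}$, set $\hat\sigma_a^2=\hat\Sigma^{(1)}_{a|T\setminus a}$ and $\lambda_a=C_2\hat\sigma_a\eta$.
2. Let $X$ be the $n\times p$ data matrix of the second subsample. For $a\in\{i,j\}$, let $(\alpha_a,\beta_a)$ minimize
$$\frac{\|X_a-X_{T\setminus a}\alpha-X_R\beta\|_2^2}{2(n-|T|+1)}+\lambda_a\|\beta\|_1.\tag{5}$$
3. Now let $X$ be the third subsample, and put $N=n-|T|$. Compute
$$\hat H=N(X_T^\top X_T)^{-1},\qquad\hat\Phi=X_R^\top X_T(X_T^\top X_T)^{-1},\qquad\hat\Gamma=\tfrac nN\hat\Sigma^{(3)}_{R|T}.$$
Let $\hat\phi_a$ be column $a$ of $\hat\Phi$, and let $\hat\gamma_a=(1-\beta_a^\top\hat\phi_a)/\hat H_{aa}$. Set
$$\hat\Omega_{ij}=\hat H_{ij}+\frac{\beta_i^\top\hat\phi_j}{\hat\gamma_i}+\frac{\beta_j^\top\hat\phi_i}{\hat\gamma_j}-\frac{\beta_i^\top\hat\Gamma\beta_j}{\hat\gamma_i\hat\gamma_j}.\tag{6}$$
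4. Set $\hat W_{ij}=\hat\Omega_{ij}$ if $i,j$ lie in different blocks and $\hat\sigma_i\hat\sigma_j|\hat\Omega_{ij}|>C_3(\eta+k\eta^2)$.

All other entries of $\hat W$ are zero.

The true regression vectors in (5) are dense, so $\beta_i$ and $\beta_j$ need not be consistent. The estimator works because their errors lie essentially on opposite sides of a separator. Only step 4 uses the block labels.

### C. Computational Complexity

The semidefinite version solves at most $4k$ semidefinite programs to constant accuracy and $O(p^2)$ lasso and least-squares problems. It runs in time polynomial in $n$ and $p$. The exhaustive version takes time $p^{O(k)}\mathrm{poly}(n)$, and is used only to determine the minimax rate at smaller sample sizes.

## IV. Theoretical Analysis

We use three alternative conditions.

- **(C1)** $\max_i\Sigma_{ii}\le\kappa$, $\Sigma\succeq\kappa^{-1}I$, and $\|\Sigma^{1/2}\Delta_\ell\Sigma^{1/2}\|\le\kappa^2$ for all $\ell$.
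- **(C2)** $\Sigma\preceq\kappa I$, and $\Sigma_{V_\ell V_\ell}\succeq\kappa^{-1}I$ for all $\ell$.
- **(C3)** $\Sigma\preceq\kappa I$, and some set $B$ with $|B|\le k$ satisfies $\Sigma_{B^c|B}\succeq\kappa^{-1}I$.

Condition (C1) holds if the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, because $\|\Delta_\ell\|\le\|\Omega\|$. It also follows from the assumptions of [4], because $\|\Sigma^{1/2}\Delta_\ell\Sigma^{1/2}\|\le\|W\|_1\max_i\Sigma_{ii}$.

For two blocks, $\Sigma\preceq2\,\mathrm{diag}(\Sigma_{V_1V_1},\Sigma_{V_2V_2})$. Up to a factor of two, (C2) then restricts only the marginals and places no bound on $W$. Condition (C3) does not refer to blocks. It follows from (C2) when there are at most $k$ boundary nodes (Lemma 3).

**Theorem 1.** Assume (C1), and let $\bar s=\max\{1,s_1,\dots,s_L\}$. There are constants $C_1,C$ such that, if $n\ge C\bar s\ln p$, then with probability at least $1-1/p$ the minimizers in (4) exist and
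$$\|\hat W^{\rm D}-W\|_F\le C\sqrt{s\ln p/n}.\qquad\bullet$$

**Theorem 2.** Assume (C3). There are constants $C_2,C_3,C,c$ for which the following holds. Let $n\ge Ck^2\ln p$ for the semidefinite version, or $n\ge Ck\ln p$ for the exhaustive version.

(i) For each pair $i\ne j$ and each $1\le t\le cn$, with probability at least $1-p^{-2}-e^{-t}$,
$$\frac{|\hat\Omega_{ij}-\Omega_{ij}|}{\sqrt{\Omega_{ii}\Omega_{jj}}}\le C\Big(\sqrt{\frac tn}+\frac{k_{ij}\ln p}{n}\Big).\tag{7}$$
With probability at least $1-1/p$, (7) holds for all pairs with $t=4\ln p$.

If (C2) holds and there are at most $k$ boundary nodes, then with probability at least $1-1/p$ we also have:

(ii) $d_\infty(\hat W)\le C(\eta+k\eta^2)$ and $d_F(\hat W)\le C\sqrt s\,(\eta+k\eta^2)$.

(iii) $\mathrm{supp}\,\hat W\subset\mathrm{supp}\,W$. The supports are equal if every cross edge has absolute partial correlation greater than $C(\eta+k\eta^2)$. $\quad\bullet$

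For the lower bounds, fix any partition into two nonempty blocks. Let $\mathcal P(s)$ consist of the models that have at most $s$ cross edges and satisfy (C2) with $\kappa=4$. Let $\mathcal P_0(s)$ be the subclass with $\Sigma\succeq I/4$.

**Theorem 3.** There are absolute constants $c,p_0>0$ such that the following holds for $p\ge p_0$, $2\le s\le p^{1/3}$ and all $n$. For every estimator, each inequality below holds with probability at least $1/3$ under some model in the indicated class.

(i) In $\mathcal P_0(s)$: $\ d_F\ge c\min\{1,\sqrt s\,\eta\}$.

(ii) In $\mathcal P(s)$: $\ d_\infty\ge c\min\{1,\eta+s\eta^2\}$.

(iii) In $\mathcal P(s)$: $\ d_F\ge c\sqrt s\,\min\{1,\eta+s\eta^2\}$. $\quad\bullet$

**Remark 1:** *Minimax rates.* In the range of Theorem 3, the minimax Frobenius rate on $\mathcal P_0(s)$ is $\sqrt{s\ln p/n}$ for $n\ge Cs\ln p$. On $\mathcal P(s)$, apply Theorem 2 with $k=2s$ when $n\ge Cs\ln p$. For smaller $n$, the zero estimator has $d_\infty\le1$ and $d_F\le\sqrt{2s}$. Hence, for every $n$, the minimax rate in $d_F$ is
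$$\sqrt s\,\min\Big\{1,\ \sqrt{\frac{\ln p}{n}}+\frac{s\ln p}{n}\Big\}.$$
The rate in $d_\infty$ is the same without the factor $\sqrt s$. The term $\sqrt{\ln p/n}$ dominates $s\ln p/n$ exactly when $n\gtrsim s^2\ln p$, which is the range covered in polynomial time. $\ \Box$

**Remark 2:** *Adaptation.* The semidefinite version can be run with $k=\lfloor\sqrt{n/(C\ln p)}\rfloor$. Then $k\eta^2=O(\eta)$, and neither $s$ nor the number of boundary nodes has to be known. $\ \Box$

**Remark 3:** *Computation with fewer samples.* Let $u$ have $k$ nonzero entries equal to $\pm1$, split roughly evenly between two blocks. The model $\Omega=I+uu^\top$ satisfies (C2) with $\kappa=4$, and any estimator with $d_\infty<1/3$ distinguishes it from $\Omega=I$. This is sparse principal component testing with a negative spike. Low-degree lower bounds [19] suggest that efficient tests need $k^2$ samples, up to logarithms. This is evidence, not a proof, that our dependence on $k$ is optimal in polynomial time. These instances have order $k^2$ cross edges. Whether the minimax rate on $\mathcal P(s)$ is efficiently attainable for $s\ln p\ll n\ll s^2\ln p$ remains open. $\ \Box$

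## V. Examples

### A. Sparse Inverse Optimal Transport

Let $\mu_1=N(0,\Sigma_1)$ and $\mu_2=N(0,\Sigma_2)$ have total dimension $p$ and unknown covariances with spectra in $[1/\kappa,\kappa]$. We observe pairs $(u,v)$ from the coupling $\pi$ that maximizes
$$\mathbb E_\pi[u^\top Av]-\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu_1\otimes\mu_2).$$
The cost matrix $A$ has at most $s\ge1$ nonzero entries, and $\varepsilon>0$ is known.

For a fixed cross-covariance $\Sigma_{12}$, the Gaussian coupling has the least divergence. The objective thus reduces to $\langle A,\Sigma_{12}\rangle+\frac\varepsilon2\ln\det\Sigma$ plus a constant; see also [5, Section 5]. Stationarity gives $\Omega_{12}=-A/\varepsilon$. Condition (C2) holds with parameter $2\kappa$.

From $\Omega\Sigma=I$ we get $\Omega_{11}=(I-\Omega_{12}\Sigma_{21})\Sigma_1^{-1}$, and similarly for $\Omega_{22}$. Every diagonal entry of $\Omega$ is therefore at most $\kappa+\kappa^2\|A\|/\varepsilon$.

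Put $\hat A=-\varepsilon\hat W_{V_1V_2}$. By Theorem 2, if $n\ge Cs^2\ln p$, this polynomial-time estimator satisfies
$$\|\hat A-A\|_\infty\le C(\varepsilon+\|A\|)\sqrt{\frac{\ln p}{n}},\qquad\|\hat A-A\|_F\le C(\varepsilon+\|A\|)\sqrt{\frac{s\ln p}{n}}$$
with probability at least $1-1/p$. It recovers the support if every nonzero entry of $A$ exceeds the first bound in magnitude. These guarantees are uniform as $\varepsilon\to0$.

### B. Graphs With Small Separators

Suppose the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$, and no blocks are given. Then (C3) holds with $B=\emptyset$ and $k=1$. For $n\ge C\ln p$, Theorem 2(i) estimates each off-diagonal entry at rate
$$n^{-1/2}+k_{ij}\ln p/n.$$
The connectivity $k_{ij}$ is at most the smaller of the two degrees, and can be far smaller. For example, take two cliques of size about $p/2$ that share $m$ unknown nodes. For non-shared nodes on opposite sides, both degrees are of order $p$, but $k_{ij}=m$. The running time does not depend exponentially on $m$.

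## VI. Conclusions

We determined minimax rates for sparse interactions between dense Gaussian blocks. A commutator identity gives the rate $\sqrt{s\ln p/n}$ for well-conditioned models. For arbitrarily strong interactions, the same rate is attained in polynomial time from order $s^2\ln p$ samples, and the lower bound shows that this threshold is intrinsic. The entrywise error is controlled by vertex connectivity rather than by degree.

## Appendix A. Technical Lemmas and Proof of Theorem 1

**Lemma 1.** Let $X$ have $N$ independent $N(0,S)$ rows of dimension at most $p$, with $S\succ0$, and let $\hat S=X^\top X/N$. The constants below do not depend on $S$.

(a) Fix a subspace of dimension $d$ and $t\ge1$ with $d+t\le N$. With probability at least $1-e^{-t}$, all $u,v$ in the subspace satisfy
$$|u^\top(\hat S-S)v|\le C\sqrt{(d+t)/N}\,\|u\|_S\|v\|_S.$$

(b) Fix $\delta\in(0,1)$ and $d\ge1$. If $N\ge C\delta^{-2}d\ln p$, then with probability at least $1-p^{-6}$, all $u,v$ with at most $d$ nonzero entries satisfy
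$$|u^\top(\hat S-S)v|\le\delta\|u\|_S\|v\|_S.$$

(c) With probability at least $1-Ce^{-cN}$, all $v$ satisfy
$$\|v\|_{\hat S}\ge\tfrac14\|v\|_S-9\max_lS_{ll}^{1/2}\sqrt{\ln p/N}\,\|v\|_1.$$

(d) Fix disjoint $R,T$ with $|T|<N$. Then $N\hat S_{R|T}$ has the law of the Gram matrix of $N-|T|$ independent $N(0,S_{R|T})$ rows. Given $X_T$, column $a$ of $X_R^\top X_T(X_T^\top X_T)^{-1}-S_{RT}S_{TT}^{-1}$ is centered Gaussian with covariance $[(X_T^\top X_T)^{-1}]_{aa}S_{R|T}$. $\quad\bullet$

Part (a) is [26, Theorem 4.6.1] after whitening, and (b) follows by a union bound over supports. Part (c) is [27, Theorem 1]. Part (d) is classical Gaussian regression theory [28].

**Lemma 2.** Under (C1), if $n\ge C\ln p$, then with probability at least $1-p^{-2}$ every matrix $D$ satisfies
$$\mathcal Q(D):=\mathrm{tr}(\hat\Sigma^{(1)}D\hat\Sigma^{(2)}D^\top)\ge(32\kappa)^{-2}\|D\|_F^2-C\eta^2\|D\|_1^2.\qquad\bullet$$

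*Proof.* Put $a=1/(32\kappa)$ and $b=81\kappa\eta^2$. By Lemma 1(b) and (c), we may assume that $\max_l\hat\Sigma^{(2)}_{ll}\le2\kappa$ and that both sample covariances satisfy $v^\top\hat\Sigma v\ge a\|v\|_2^2-b\|v\|_1^2$ for all $v$.

Let $x(1),\dots,x(n)$ be the second subsample. Then
$$\mathcal Q(D)=\frac1n\sum_t\|Dx(t)\|_{\hat\Sigma^{(1)}}^2\ge\frac an\sum_t\|Dx(t)\|_2^2-\frac bn\sum_t\|Dx(t)\|_1^2.$$
Applying the vector inequality to each row of $D$ gives
$$\frac1n\sum_t\|Dx(t)\|_2^2\ge a\|D\|_F^2-b\|D\|_1^2.$$
Since $\|Dx\|_1\le\sum_{i,j}|D_{ij}||x_j|$, Minkowski's inequality gives $n^{-1}\sum_t\|Dx(t)\|_1^2\le2\kappa\|D\|_1^2$. The claim follows. $\ \Box$

*Proof of Theorem 1.* Put $E_r=\hat\Sigma^{(r)}-\Sigma$. By (3), the gradient of the smooth part of (4) at $\Delta_\ell$ is
$$G_\ell=E_1\Delta_\ell\hat\Sigma^{(2)}+\Sigma\Delta_\ell E_2-(\Pi_\ell E_1-E_1\Pi_\ell).$$

For any $w$, the vector $v=\Delta_\ell^\top\Sigma w$ has at most $2s_\ell$ nonzero entries, and $\|v\|_\Sigma\le\kappa^2\|w\|_\Sigma$ by (C1). In particular, $\|\Delta_\ell^\top\Sigma e_i\|_\Sigma\le\kappa^{5/2}$. Lemma 1(b), with $d=2\bar s$ and $\delta=1/2$, also gives
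$$\|\Delta_\ell\hat\Sigma^{(2)}e_j\|_\Sigma=\sup_{\|w\|_\Sigma=1}(\Delta_\ell^\top\Sigma w)^\top\hat\Sigma^{(2)}e_j\le\tfrac32\kappa^{5/2}.$$

Thus every entry of $G_\ell$ is a sum of three terms of the form $u^\top E_rv$, where $u,v$ are independent of $E_r$ and have bounded $\Sigma$-norms. Apply Lemma 1(a) conditionally with $t=8\ln p$, and take a union bound over at most $3p^3$ terms. For $\lambda=C_1\eta$ with $C_1$ large, we obtain $\max_\ell\|G_\ell\|_\infty\le\lambda/2$ with probability at least $1-p^{-2}$.

Work on this event and that of Lemma 2. The change in (4) from $\Delta_\ell$ to $\Delta_\ell+D$ is at least
$$\tfrac12\mathcal Q(D)+\tfrac\lambda2\|D_{\mathcal S^c}\|_1-\tfrac{3\lambda}2\|D_{\mathcal S}\|_1,\qquad\mathcal S=\mathrm{supp}\,\Delta_\ell.$$
The change is also at least $\frac\lambda2\|D\|_1-2\lambda\|\Delta_\ell\|_1$, so a minimizer exists.

At a minimizer the change is nonpositive. Hence
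$$\|D\|_1\le4\sqrt{2s_\ell}\,\|D\|_F,\qquad\mathcal Q(D)\le3\lambda\sqrt{2s_\ell}\,\|D\|_F.$$
The first bound, Lemma 2 and $n\ge C\bar s\ln p$ give $\mathcal Q(D)\ge c\|D\|_F^2$. Therefore $\|\hat\Delta_\ell-\Delta_\ell\|_F^2\le Cs_\ell\eta^2$. Sum over $\ell$ and use $\sum_\ell s_\ell=2s$. $\ \Box$

## Appendix B. Technical Lemmas and Proof of Theorem 2

**Lemma 3.** Assume (C2), and let $B$ be the set of boundary nodes. Then $\Sigma_{B^c|B}\succeq\kappa^{-1}I$, and $k_{ij}\le|B|$ for $i,j$ in different blocks. $\quad\bullet$

*Proof.* The set $V_\ell\cap B$ separates $V_\ell\setminus B$ from all other blocks. By the Markov property, $\Sigma_{B^c|B}$ is block diagonal, with blocks $\Sigma_{V_\ell\setminus B\,|\,V_\ell\cap B}$. By (1) and (C2), each is at least $\kappa^{-1}I$.

A path from $i$ to $j$ other than the direct edge contains a cross edge different from $\{i,j\}$. It therefore meets $B\setminus\{i,j\}$. $\ \Box$

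**Lemma 4.** Under the assumptions of Theorem 2, put $K=64\kappa^3$. With probability at least $1-p^{-3}$, Algorithm 1 returns a set $U$ with
$$|U|\le4k,\qquad\Sigma_{U^c|U}\succeq K^{-1}I.$$
On the same event, for every pair in Algorithm 2, the variance $\sigma_a^2=\Sigma_{a|T\setminus a}$ satisfies $\frac12\sigma_a^2\le\hat\sigma_a^2\le\frac32\sigma_a^2$. $\quad\bullet$

*Proof.* Write $\hat\Sigma=\hat\Sigma^{(1)}$. By Lemma 1(b), we may assume
$$\tfrac12\|v\|_\Sigma^2\le\|v\|_{\hat\Sigma}^2\le\tfrac32\|v\|_\Sigma^2\quad\text{whenever }|\mathrm{supp}\,v|\le6k.\tag{8}$$
Each round adds total mass one to the counters, so $|U|\le4k$ throughout. The claim about $\hat\sigma_a$ follows from (1) and (8).

Take $B$ from (C3). By (1), every $v\in\mathbb R^{U^c}$ satisfies
$$v^\top\Sigma_{U^c|U}v\ge\kappa^{-1}\|v_{U^c\setminus B}\|_2^2.\tag{9}$$

For the semidefinite version, put $E=\hat\Sigma_{B^c|B}-\Sigma_{B^c|B}$. Lemma 1(a) and (d) give $\|E\|_\infty\le C(\eta+k/n)$ with probability at least $1-p^{-4}$. Since $n\ge Ck^2\ln p$, we may assume
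$$\|E\|_\infty\le\nu:=1/(8\kappa k).\tag{10}$$
Neither (8) nor (10) depends on $U$.

*Step 1: a feasible $M$ with value at most $1/(4\kappa)$ has $\sum_{l\notin B}M_{ll}\le1/2$.*

In the exhaustive version, $M=vv^\top$. By (1) and (8), $v^\top\Sigma_{U^c|U}v\le1/(2\kappa)$, and (9) gives the claim.

In the semidefinite version, put $F=U\setminus B$ and $O=U^c\setminus B$. For $v\in\mathbb R^{U^c}$, write $u=v_O$. By (1),
$$v^\top\hat\Sigma_{U^c|U}v\ge\min_{f\in\mathbb R^F}(f,u)^\top\hat\Sigma_{B^c|B}(f,u).$$
We have $\|E_{FF}\|\le4k\nu=1/(2\kappa)$. By (C3), the right side is therefore at least
$$\min_f\Big\{\frac{\|u\|_2^2}{\kappa}+\frac{\|f\|_2^2}{2\kappa}+2f^\top E_{FO}u+u^\top E_{OO}u\Big\}=\frac{\|u\|_2^2}{\kappa}+u^\top\big(E_{OO}-2\kappa E_{OF}E_{FO}\big)u.$$
The last matrix has entries of magnitude at most $\nu+8\kappa k\nu^2=2\nu$. Summing over a spectral decomposition of $M$ gives
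$$\frac1{4\kappa}\ge\frac{\mathrm{tr}\,M_{OO}}{\kappa}-2\nu\|M\|_1\ge\frac{\mathrm{tr}\,M_{OO}}{\kappa}-\frac1{4\kappa}.$$
This proves the claim.

*Step 2: termination.* Every update adds at least $1/2$ to $\sum_{l\in B}w_l$. Each counter stays below two, because it receives at most one per round and is frozen on reaching one. So there are fewer than $4k$ updates. Either $U=V$, and there is nothing to prove, or the algorithm stops at line 2. In that case every feasible $M$ has value greater than $1/(8\kappa)$.

*Step 3: conditioning.* Put $S=\Sigma_{U^c|U}$. Write $v=v'+v''$, with $v'$ supported on $B$ and $v''$ on $B^c$. If $v'\ne0$, the matrix $v'v'^\top/\|v'\|_2^2$ is feasible. Step 2, (1) and (8) then give $\|v'\|_S^2\ge\|v'\|_2^2/(12\kappa)$.

By (9), $\|v''\|_2\le\sqrt\kappa\,\|v\|_S$. Since $S\preceq\kappa I$, it follows that $\|v'\|_S\le(1+\kappa)\|v\|_S$. Hence
$$\|v\|_2\le\big(\sqrt\kappa+\sqrt{12\kappa}\,(1+\kappa)\big)\|v\|_S\le8\kappa^{3/2}\|v\|_S.\qquad\Box$$

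The next lemma shows that the lasso nearly satisfies its *population* optimality conditions. It assumes no sparsity of the true regression vector.

**Lemma 5.** Let $(y,z)$ be centered Gaussian of dimension at most $p$, with covariance $S\succ0$, $\mathrm{Var}(y)=\sigma^2$ and $\mathrm{Cov}(z)\preceq\kappa I$. Let $\hat S$ be the sample covariance of $N\ge C\ln p$ observations. For $\lambda\ge C\sigma\sqrt{\ln p/N}$, let $\beta$ minimize
$$\tfrac12\|(1,-\beta)\|_{\hat S}^2+\lambda\|\beta\|_1.$$
Put $v=(1,-\beta)$ and $g=(Sv)_z$. With probability at least $1-p^{-5}$,
$$\|v\|_S^2\le2\sigma^2,\qquad\|g\|_\infty\le\tfrac32\lambda,\qquad\beta_lg_l\ge\tfrac12\lambda|\beta_l|\ \text{ for all }l.\qquad\bullet$$

*Proof.* Rescale so that $\sigma=1$. Put $E=\hat S-S$, $\delta=1/5$ and $d=\lfloor cN/\ln p\rfloor\ge1$. For small $c$, Lemma 1(b) lets us assume
$$|u^\top Eu'|\le\delta\|u\|_S\|u'\|_S\quad\text{for all $2d$-sparse }u,u'.\tag{11}$$

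*Step 1: the solution is sparse.* Comparison with $\beta=0$ gives $\|v\|_{\hat S}^2\le1+\delta$. The optimality conditions are
$$(\hat Sv)_l\in\lambda\,\partial|\beta_l|.\tag{12}$$
Suppose $\beta$ has at least $d$ nonzero entries, and let $u$ be the sign vector of $d$ of them. Then
$$d\lambda=u^\top\hat Sv\le\|u\|_{\hat S}\|v\|_{\hat S}\le(1+\delta)\sqrt{\kappa d}.$$
This is false when the constant in $\lambda$ is large. So $v$ is $d$-sparse, and (11) gives $\|v\|_S^2\le(1+\delta)/(1-\delta)\le2$.

*Step 2: leave out one covariate.* Fix a coordinate $l$ of $z$. Let $Pu=e_l(Su)_l/S_{ll}$ be the $S$-orthogonal projection onto $e_l$, and let $Q=I-P$. Define
$$S^\circ=Q^\top\hat SQ+P^\top SP=S+Q^\top EQ.$$
If $X$ is the data matrix, then $XQ$ is independent of the column $X_l$, and $S^\circ$ is a function of $XQ$.

Let $v^\circ=(1,-\beta^\circ)$ be the solution of least Euclidean norm of the lasso with $S^\circ$ in place of $\hat S$. The map $Q$ adds at most one nonzero entry and contracts the $S$-norm. So (11) gives $\|u\|_{S^\circ}^2\le(1+\delta)\|u\|_S^2$ for $d$-sparse $u$. The argument of Step 1 then shows that $v^\circ$ is $d$-sparse and $\|v^\circ\|_{S^\circ}^2\le1+\delta$.

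Since $Qe_l=0$, we have $(Sv^\circ)_l=(S^\circ v^\circ)_l$. The optimality conditions for $v^\circ$ therefore give
$$\|Pv^\circ\|_S\le\lambda/\sqrt{S_{ll}}.\tag{13}$$

Put $\zeta=e_l^\top EQv^\circ=X_l^\top XQv^\circ/N$. Given $XQ$, this is centered Gaussian with variance
$$S_{ll}\|Qv^\circ\|_{\hat S}^2/N\le\kappa\|v^\circ\|_{S^\circ}^2/N.$$
Except with probability $p^{-7}$, it is at most $C\sqrt{\ln p}$ conditional standard deviations in magnitude. Intersecting this event with (11), we obtain
$$|\zeta|\le\delta\lambda.\tag{14}$$

*Step 3: compare the solutions.* Put $D=v-v^\circ$, which is $2d$-sparse. Monotonicity of the subdifferential gives $D^\top(\hat Sv-S^\circ v^\circ)\le0$. Also $\hat S-S^\circ=EP+P^\top EQ$. Using (11), (13) and (14),
$$(1-\delta)\|D\|_S^2\le\|D\|_{\hat S}^2\le|D^\top EPv^\circ|+|(PD)^\top EQv^\circ|\le\frac{2\delta\lambda}{\sqrt{S_{ll}}}\|D\|_S.$$
Consequently,
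$$|(Ev)_l|\le|e_l^\top ED|+|e_l^\top EPv^\circ|+|\zeta|\le\Big(\frac{2\delta^2}{1-\delta}+2\delta\Big)\lambda=\frac\lambda2.$$
Take a union bound over $l$, and combine this with (12). The total failure probability is at most $2p^{-6}\le p^{-5}$. $\ \Box$

**Lemma 6.** Let $0\preceq\Psi\preceq KI$ be indexed by a disjoint union $R_1\cup J\cup R_2$, with $\Psi_{R_1R_2}=0$. Let $h=\Psi u$ and $h'=\Psi u'$. Suppose that, for some $\mu,\mu'>0$,
$$\|u\|_\infty\le3\mu,\qquad u_lh_l\le-\mu|h_l|\quad(l\in R_2),$$
$$\|u'\|_\infty\le3\mu',\qquad u'_lh'_l\le-\mu'|h'_l|\quad(l\in R_1).$$
Then $|u^\top\Psi u'|\le50K|J|\mu\mu'$. $\quad\bullet$

*Proof.* Subscripts $1,J,2$ denote restrictions padded with zeros. Since $\Psi_{R_1R_2}=0$, we have $u_2^\top h_2=\|u_2\|_\Psi^2+u_2^\top\Psi u_J$. The sign condition gives
$$\|u_2\|_\Psi^2+\mu\|h_2\|_1\le\|u_2\|_\Psi\|u_J\|_\Psi.$$
It follows that
$$\|u_2\|_\Psi\le\|u_J\|_\Psi\le3\mu\sqrt{K|J|},\qquad\|h_2\|_1\le\frac{\|u_J\|_\Psi^2}{4\mu}\le\tfrac94K|J|\mu.$$
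The same bounds, with $\mu'$, hold for $u'_1$, $u'_J$ and $h'_1$.

Using $\Psi_{R_1R_2}=0$ once more,
$$u^\top\Psi u'=h_2^\top u'_2+u_1^\top h'_1+(u_2+u_J)^\top\Psi(u'_1+u'_J).$$
The three terms have magnitudes at most $27/4$, $27/4$ and $36$ times $K|J|\mu\mu'$. $\ \Box$

*Proof of Theorem 2.* Condition on the first subsample, in the event of Lemma 4. Fix $i\ne j$, and put
$$H=\Sigma_{TT}^{-1},\qquad\Phi=\Sigma_{RT}H,\qquad\Gamma=\Sigma_{R|T}=\Omega_{RR}^{-1}.$$
Write $\phi_a$ for column $a$ of $\Phi$, and note that $\sigma_a^2=1/H_{aa}$. The matrix $\Omega_{RR}$ is a principal submatrix of $\Sigma_{U^c|U}^{-1}$, so $\Gamma^{-1}\preceq KI$. Block inversion gives, for $a,b\in T$,
$$\Omega_{ab}=H_{ab}+\phi_a^\top\Gamma^{-1}\phi_b,\qquad\Omega_{Ra}=-\Gamma^{-1}\phi_a.\tag{15}$$

*Step 1: the two regressions.* For $a\in\{i,j\}$, let $y$ and $z$ be the population residuals of $x_a$ and $x_R$ given $x_{T\setminus a}$. Then $\mathrm{Var}(y)=\sigma_a^2$ and $z=\phi_ay+\xi$, where $\xi\sim N(0,\Gamma)$ is independent of $y$. Since $\mathrm{Cov}(z)\preceq\kappa I$, (15) gives
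$$\|\phi_a\|_2^2\le\kappa\sigma_a^{-2},\qquad\sigma_a^{-2}\le\Omega_{aa}\le(1+K\kappa)\sigma_a^{-2}.\tag{16}$$

Minimize (5) over $\alpha$ first. By Lemma 1(d), the remaining problem has the law of the lasso in Lemma 5 for $(y,z)$, with $n-|T|+1\ge n/2$ observations. For $C_2$ large, Lemma 5 applies. A union bound over ordered pairs shows that Lemmas 4 and 5 hold together on an event $\mathcal A$ of probability at least $1-p^{-2}$. Condition on the first two subsamples, in $\mathcal A$.

Let $r_a=y-\beta_a^\top z$ and $\gamma_a=\mathrm{Cov}(y,r_a)=(1-\beta_a^\top\phi_a)/H_{aa}$. The vector $g$ of Lemma 5 is
$$g_a=\mathrm{Cov}(z,r_a)=\gamma_a\phi_a-\Gamma\beta_a.$$
We have $\gamma_a=\mathrm{Var}(r_a)+\beta_a^\top g_a$, and $\beta_a^\top g_a\ge0$ by Lemma 5. Also $\mathrm{Var}(r_a)\ge1/\Omega_{aa}$, because $r_a$ is $x_a$ minus a linear function of the other coordinates. Therefore
$$\gamma_a\ge\frac{\sigma_a^2}{1+K\kappa},\qquad K^{-1}\|\beta_a\|_2^2\le\beta_a^\top\Gamma\beta_a\le\mathrm{Var}(r_a)\le2\sigma_a^2.\tag{17}$$

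*Step 2: bias.* Let $\tilde\Omega_{ij}$ be (6) with $H,\Phi,\Gamma,\gamma_a$ in place of their estimates. Put $u=g_i/\gamma_i$ and $u'=g_j/\gamma_j$. Expanding and using (15),
$$\Omega_{ij}-\tilde\Omega_{ij}=u^\top\Gamma^{-1}u'.\tag{18}$$

Take a separator $J_0$ of size $k_{ij}$. Delete $J_0$ and the edge $\{i,j\}$ from the graph. Let $R_1$ consist of the nodes of $R$ in the component of $i$. Put $J=R\cap J_0$ and $R_2=R\setminus(R_1\cup J)$. Then
$$\Omega_{R_1R_2}=0,\qquad\Omega_{R_2i}=0,\qquad\Omega_{R_1j}=0.$$

By (15), $h:=\Gamma^{-1}u=-\Omega_{Ri}-\beta_i/\gamma_i$. On $R_2$, this equals $-\beta_i/\gamma_i$. Lemma 5 thus gives the hypotheses of Lemma 6 for $u$, with $\Psi=\Omega_{RR}$ and $\mu=\lambda_i/(2\gamma_i)$. The hypotheses for $u'$ follow in the same way, with $\mu'=\lambda_j/(2\gamma_j)$.

By (17), $\mu\le C\eta/\sigma_i$ and $\mu'\le C\eta/\sigma_j$. Lemma 6 and (18) now give
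$$\sigma_i\sigma_j|\tilde\Omega_{ij}-\Omega_{ij}|\le Ck_{ij}\eta^2.\tag{19}$$

*Step 3: fluctuation.* The quantity $\sigma_i\sigma_j\tilde\Omega_{ij}$ is a fixed rational function of
$$\sigma_a\sigma_bH_{ab},\qquad\frac{\sigma_b}{\sigma_a}\beta_a^\top\phi_b\quad(a,b\in\{i,j\}),\qquad\frac{\beta_i^\top\Gamma\beta_j}{\sigma_i\sigma_j}.\tag{20}$$
The quantity $\sigma_i\sigma_j\hat\Omega_{ij}$ is the same function with $\hat H,\hat\Phi,\hat\Gamma$ substituted.

By (16) and (17), the arguments (20) are bounded by $C$. The only denominators are $\sigma_a^2H_{aa}=1$ and $\gamma_a/\sigma_a^2\ge1/(1+K\kappa)$. The function is therefore $C$-Lipschitz within distance $c$ of (20).

Each argument is estimated to within $C\sqrt{t/n}$, with total failure probability at most $e^{-t}$:

- By Lemma 1(d), the inverse of the $\{i,j\}$ block of $\hat H$ is $(N+2)/N$ times a sample covariance of $N+2$ observations. Their covariance is the inverse of the same block of $H$. Lemma 1(a) bounds the relative spectral error by $C\sqrt{t/n}$, and inversion preserves this bound up to a constant.
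- Given $X_T$, the error $\beta_a^\top(\hat\phi_b-\phi_b)$ is centered Gaussian with variance $\beta_a^\top\Gamma\beta_a\,\hat H_{bb}/N$. On the preceding event, this is at most $C\sigma_a^2/(\sigma_b^2n)$.
- The matrix $\hat\Gamma$ has the law of a sample covariance of $N$ observations from $N(0,\Gamma)$. Apply Lemma 1(a) to the span of $\beta_i,\beta_j$, and use (17).

For $t\le cn$, we combine these bounds with (19) to get
$$\sigma_i\sigma_j|\hat\Omega_{ij}-\Omega_{ij}|\le C\big(\sqrt{t/n}+k_{ij}\eta^2\big).\tag{21}$$
By (16), this implies (7). With $t=4\ln p$, a union bound over pairs costs at most $p^{-2}$. Together with $\mathcal A$, this proves (i).

*Step 4: thresholding.* By Lemma 3, $k_{ij}\le k$ for nodes in different blocks. By (21) and Lemma 4, we can choose $C_3$ so that all such pairs satisfy
$$\hat\sigma_i\hat\sigma_j|\hat\Omega_{ij}-\Omega_{ij}|\le C_3(\eta+k\eta^2).$$
Every zero entry of $W$ is then set to zero. Every other entry has error at most twice the threshold, and hence at most $4C_3(\eta+k\eta^2)\sqrt{\Omega_{ii}\Omega_{jj}}$. There are $2s$ such entries. This proves (ii) and (iii). $\ \Box$

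## Appendix C. Proof of Theorem 3

Assume $q=|V_1|\ge p/2$. Let $z=x_{V_1}\sim N(0,I_q)$, and let one coordinate of $V_2$ be
$$y=\rho(\theta^\top z+\sigma\xi).$$
Here $\xi$ and the remaining coordinates of $V_2$ are independent standard normals. Then
$$W_{yl}=-\frac{\theta_l}{\rho\sigma^2},\qquad\Omega_{yy}=\frac1{\rho^2\sigma^2},\qquad\Omega_{ll}=1+\frac{\theta_l^2}{\sigma^2}.\tag{22}$$
If $\theta$ is $s$-sparse and $1\le\mathrm{Var}(y)\le2$, the model belongs to $\mathcal P(s)$.

*Step 1: weak interactions.* Take $\rho=\sigma=1$ and $\|\theta\|_2\le1$. Then $\|\Omega\|\le3$, so the model lies in $\mathcal P_0(s)$. The divergence between two such models is $\|\theta-\theta'\|_2^2/2$ per observation.

For $s\le q/8$, the sparse Varshamov–Gilbert lemma [29, Chapter 4] gives a set of binary vectors of weight $s$, with pairwise Hamming distances at least $s/2$ and log-cardinality at least $\frac s8\ln(1+\frac q{2s})\ge cs\ln p$.

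Multiply these vectors by $\tau=c'\min\{\eta,s^{-1/2}\}$. The pairwise divergences for $3n$ observations are at most $3ns\tau^2$. For small $c'$ and large $p_0$, Fano's inequality gives $d_F\ge c\sqrt s\,\tau$ with probability at least $1/2$ under one of the models. This proves (i).

The same argument with $\theta=\tau e_l$ and $\tau=c'\min\{\eta,1\}$ gives $d_\infty\ge c\min\{\eta,1\}$.

*Step 2: strong interactions.* We use the sparse mixture that hides a change of noise variance in regression [30], [3]. Strong edges then copy this change into many entries of $W$.

Put
$$m=\lfloor s/2\rfloor,\qquad\rho=m^{-1/2},\qquad\tau^2=\min\Big\{\frac{\eta^2}{36},\frac1{2m}\Big\}.$$
Under the null, $\theta=(\mathbf 1_m,0)$ and $\sigma=1$. Under the alternative, $\theta=(\mathbf 1_m,\tau u)$ and $\sigma^2=1-m\tau^2$, where $u$ is uniform among binary vectors of length $q-m$ and weight $m$. In all these models $\mathrm{Var}(y)=(m+1)/m$, so they belong to $\mathcal P(s)$.

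Replace $y$ by $y'=\sqrt m\,y-\sum_{l\le m}z_l$. This is the same invertible transformation under all hypotheses. The null covariance becomes $I$. The alternative becomes $I+A_u$, where $A_u=\tau(e_{y'}u^\top+ue_{y'}^\top)$.

Let $\mathcal L_u$ be the likelihood ratio for the $3n$ observations. Gaussian integration gives
$$\mathbb E_0[\mathcal L_u\mathcal L_{u'}]=\det(I-A_uA_{u'})^{-3n/2}=(1-\tau^2u^\top u')^{-3n}\le e^{6n\tau^2u^\top u'}.$$

For independent $u,u'$, the overlap $u^\top u'$ is hypergeometric. Its moment generating function is at most that of a $\mathrm{Binomial}(m,m/(q-m))$ variable [31, Theorem 4]. We have $e^{6n\tau^2}\le p^{1/6}$, $m^2\le p^{2/3}/4$ and $q-m\ge p/4$. The chi-square divergence of the mixture from the null therefore satisfies
$$1+\chi^2\le\exp\Big(\frac{m^2p^{1/6}}{q-m}\Big)\le\exp(p^{-1/6}).$$
For large $p_0$, the total variation distance is at most $1/4$. Every test then errs with probability at least $3/8$ under the null or under some alternative.

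By (22), the $m$ entries $W_{yl}$ with $l\le m$ equal $-\sqrt m$ under the null. They equal $-\sqrt m/(1-m\tau^2)$ under every alternative. The two values differ by at least $\sqrt m\cdot m\tau^2$, while $\sqrt{\Omega_{yy}\Omega_{ll}}\le\sqrt{6m}$ in all the models.

Given an estimator, select the hypothesis whose vector of these $m$ entries is closer to the estimate in Euclidean norm. Whenever this test errs,
$$d_\infty\ge\frac{m\tau^2}{2\sqrt6},\qquad d_F\ge\frac{\sqrt m\cdot m\tau^2}{2\sqrt6}.$$
Finally, $m\ge s/3$ and $m\tau^2\ge c\min\{1,s\eta^2\}$.

*Step 3: combination.* If $s\eta\ge1$, then $s\eta^2\ge\eta$, and Step 2 proves (ii) and (iii). If $s\eta<1$, then $s\eta^2<\eta$ and $\sqrt s\,\eta<1$, and Step 1 proves them. $\ \Box$
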